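# Optimal Blur and a Sharp Recovery Threshold for Quantized Images under Cauchy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $m$-pixel image, whose gray levels are multiples of a fixed known step $\Delta$, from a known blur and Cauchy noise of known small scale $\xi$. Under Gaussian noise a blur can never help. Under Cauchy noise we show that it can help exponentially. For large images, the minimax pixel error is of order $\xi$ without blur, while its infimum over all blurs is $\exp(-(\kappa+o(1))\Delta/\xi)$, where $\kappa\approx0.111$ is given by an arithmetic-geometric mean. Exact recovery of the whole image requires $\xi=o(1/m)$ without blur, and has the sharp threshold $\xi=\kappa\Delta/\log m$ with the best blur. Both limits are attained by a coded motion kernel and the global minimizers, over quantized images, of the nonconvex Cauchy model. For every fixed kernel that is injective on periodic quantized images, we find the exact order of the minimax error as $\xi\to0$. We also prove that the usual convexification by a median filter has at best a polynomially small worst-case error, whatever the kernel.

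**AMS subject classifications:** 94A08, 62C20, 90C26, 94A12

**Key words:** Cauchy noise, image deblurring, nonconvex model, exact recovery, minimax error.

## 1 Introduction

Radar and biomedical images are often both blurred and contaminated by impulsive noise, for which the Cauchy distribution is a standard description [9, 12]. Blur and noise are usually regarded as two degradations whose effects accumulate. In this paper, we determine how accurately a quantized image can be recovered under small Cauchy noise, and find that a suitable blur greatly improves the accuracy.

Let $u$ be an $n\times n$ image with $m=n^2$ pixels and values in $\{0,\Delta,2\Delta,\dots,1\}$. We observe

$$f=Hu+\varepsilon, \tag{1.1}$$

where the blur matrix $H$ is nonnegative with all row and column sums equal to one. The noise values $\varepsilon_i$ are independent with density $\xi/(\pi(\xi^2+t^2))$. If the noise were Gaussian, blur could only lose information. Indeed, for an independent copy $\varepsilon'$, the vector $H(u+\varepsilon)+(I-HH^T)^{1/2}\varepsilon'$ would have the law of $Hu+\varepsilon$, so blurred data could be simulated from sharp data. This argument fails for Cauchy noise, whose scale is not reduced by averaging.

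Variational methods for (1.1) are commonly based on the energy

$$\lambda\sum_i\varphi(\|\nabla_iu\|)+\sum_i\log\big(\gamma^2+(Hu-f)_i^2\big)+\mu\|Hu-u_0\|^2, \tag{1.2}$$

where $u_0$ is the median filter of $f$. Sciacchitano, Dong and Zeng [12] introduced it with $\varphi(t)=t$, and added the last term with $8\mu\gamma^2\ge1$ to make the fidelity convex. Mei et al. [9] gave a convergent algorithm for the nonconvex case $\mu=0$. Chen and Wang [2] combined the convexified fidelity with concave potentials such as $\ln(1+at)$. They proved convergence to a critical point and reported the best results on high-contrast piecewise constant images. These analyses do not say when the true image is recovered, how the answer depends on the kernel, or what the convexification costs.

There is earlier evidence that spreading a signal protects it against outliers. Hohage and Werner [6] obtained convergence rates for $L^1$ fidelity that improve with the smoothing of the forward operator. In communications, the idea appears in smearing filters [1], signal space diversity [4] and multicarrier detection in stable noise [8]. Coded motion blur was used in [11] to make deconvolution well conditioned. A blurring kernel is, however, a very restricted code: it is nonnegative, has mass one, is the same at every pixel and adds no measurements. To our knowledge, the best accuracy it can provide has not been determined.

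In this paper, we minimize (1.2) over quantized images with $\gamma=\xi$, $\mu=0$ and periodic boundary conditions. For fixed $\Delta$, $\lambda$ and $\varphi$, we prove the following.

1. As $\xi\to0$ with $n\ge\xi^{-2}$, the smallest worst-case pixel error over all blurs and all estimators is $\exp(-(\kappa+o(1))\Delta/\xi)$, where
$$\kappa=\max_{x>0}\frac1x\log\operatorname{AGM}\Big(1,\sqrt{1+x^2/4}\Big)\approx0.111 \tag{1.3}$$
and AGM is the arithmetic-geometric mean. The model attains this error with a motion kernel designed for the given $\xi$ (Theorem 3.1).
2. With the best blur, exact recovery has the sharp threshold $\xi=\kappa\Delta/\log m$. At any fixed fraction of this level, it is achieved in polynomial time (Theorem 3.2).
3. For a fixed kernel that is injective on quantized images of every size, the minimax error is of order $\xi^d\log^{d-1}(1/\xi)$ for small $\xi$ and large $n$, and the model attains it (Theorem 3.3). The integer $d$ is one without blur and at least two for every kernel with more than one nonzero entry.
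4. The convexified model with a $3\times3$ median filter and $\gamma,\xi\le1$ has worst-case error at least $c\xi^{15}$ for every kernel. For a fixed kernel and large $n$, a pixelwise convex fidelity has worst-case error at least $c\xi^{\lfloor d/2\rfloor+1}$ (Theorems 4.1 and 4.2).

Our proofs use several classical ideas: error events and random convolutional codes [3, 15], exponential tilting [13], and the optimization of a divergence per unit cost [14]. The main new ingredient is a kernel made of a weak sharp core and a sparse random halo. The halo gives every error pattern the optimal exponent, and the core makes the sum over all patterns converge. For fixed kernels, we use a theorem of Kari and Szabados [7] from symbolic dynamics.

The rest of the paper is arranged as follows. Section 2 gives the notation, the model, the kernel and the algorithm. Section 3 contains the recovery analysis. Section 4 compares the model with convex fidelity terms, and Section 5 concludes.

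## 2 The model and numerical algorithm

### 2.1 Basic notation

Pixels are indexed by $J=(\mathbb Z/n\mathbb Z)^2$, and $\nabla_iu=(u_{i+(1,0)}-u_i,\;u_{i+(0,1)}-u_i)$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $e_j$ for the $j$-th unit vector.

Fix an integer $Q\ge1$, and put $\Delta=1/Q$ and $\mathcal U=\{0,\Delta,\dots,1\}^J$. A *pattern* is an array with values in $\{0,\pm\Delta,\dots,\pm1\}$. Every pattern $v$ is the difference of the two images $v^+=\max(v,0)$ and $v^-=\max(-v,0)$.

A *blur matrix* is any doubly stochastic matrix. A *kernel* is a finitely supported $h\ge0$ on $\mathbb Z^2$ with sum one. It defines the blur matrix $(Hu)_i=(h*u)_i=\sum_ah_au_{i-a}$. An estimator is a map $f\mapsto\hat u\in\mathcal U$, which may depend on $H$ and $\xi$.

**Definition 2.1** (Pixel error). *The worst-case pixel error of $\hat u$ is $\max_{u\in\mathcal U}m^{-1}\mathbb E\|\hat u-u\|_0$. Its infimum over all estimators is denoted by $\mathcal R(H)$.*

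**Remark 2.1.** By rounding, the minimax mean squared error per pixel over real-valued estimators lies between $\Delta^2\mathcal R(H)/4$ and $\mathcal R(H)$.

The Bhattacharyya affinity of two unit Cauchy laws at distance $x$ is

$$\beta(x)=\frac1\pi\int_{\mathbb R}\frac{dt}{\sqrt{(1+t^2)(1+(t-x)^2)}}.$$

It is known to be an elliptic integral [10]. To see this, put $r^2=1+x^2/4$. After shifting $t$ by $x/2$, the radicand becomes $(t^2-r^2)^2+4t^2$. The substitution $s=(t-r^2/t)/2$ on $t>0$ and Gauss's formula give

$$\beta(x)=\frac1\pi\int_{\mathbb R}\frac{ds}{\sqrt{(s^2+1)(s^2+r^2)}}=\frac1{\operatorname{AGM}(1,r)}.$$

Hence $\beta$ is even, continuous and strictly decreasing in $|x|$, with $\beta(0)=1$ and

$$\beta(x)\ge(1+x^2/4)^{-1/2},\qquad \beta(x)=O(x^{-1}\log x)\quad(x\to\infty). \tag{2.1}$$

In particular, $-x^{-1}\log\beta(x)$ tends to zero at $0$ and at $\infty$. So the maximum in (1.3) is attained at some $x_*>0$ (numerically $x_*\approx4.6$), and

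$$\beta(x)\ge e^{-\kappa|x|}\ \text{ for all }x,\qquad \beta(x_*)=e^{-\kappa x_*}. \tag{2.2}$$

### 2.2 Nonconvex model

We consider

$$(\mathcal P)\qquad\min_{u\in\mathcal U}\ F(u):=\lambda\sum_{i\in J}\varphi(\|\nabla_iu\|)+\sum_{i\in J}\log\big(\xi^2+(Hu-f)_i^2\big).$$

A minimizer always means a global minimizer.

**Assumption 2.1.** (a) $\lambda\ge0$, and $\varphi:[0,\infty)\to[0,\infty)$ is nondecreasing with $\varphi(0)=0$.

(b) $Q$, $\lambda$ and $\varphi$ do not depend on $\xi$ or $n$.

This covers total variation, the potential $\ln(1+at)$ used in [2], and the case $\lambda=0$. A pixel enters three gradients, so changing it alters the regularization term by at most $B:=3\lambda\varphi(\sqrt2)$.

### 2.3 Blurring kernel and numerical algorithm

Our kernel acts along each row, so we regard it as a sequence on $\mathbb Z$. Its core $\eta g$ has small mass. Its halo $p$ divides the remaining mass into taps that turn a change of one gray level into shifts of about $x_*\xi$. By (2.2), this is the most informative size per unit of mass.

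**Algorithm 2.1** Construction of the coded motion kernel.

1. Input $\eta\in(0,1/2)$, an integer $T\ge1$ and a small $\xi>0$. Set
$$\ell=\lceil8/\eta\rceil,\qquad K=\Big\lfloor\frac{(1-\eta)\Delta}{x_*\xi}\Big\rfloor,\qquad\tau=\frac{1-\eta}K,\qquad L=KT.$$
2. Let $g$ be the probability vector on $\{0,\dots,\ell-1\}$ with $g_j$ proportional to $e^{-2j}$.
3. Draw $t_0,\dots,t_{K-1}$ independently and uniformly from $\{0,\dots,T-1\}$. Let $p$ equal $\tau$ at the points $kT+t_k$, and zero elsewhere.
4. Output $h=\eta g+p$.

For small $\xi$, the kernel is supported in $\{0,\dots,L-1\}$, and

$$\tau\Delta\ge x_*\xi,\qquad L\xi\le T/x_*. \tag{2.3}$$

Moreover $g_0>3/4$, and $g_0,\dots,g_{\ell-1}$ are linearly independent over $\mathbb Q$ because $e^{-2}$ is transcendental.

For this kernel and $\lambda=0$, the rows decouple, and $(\mathcal P)$ is solved exactly by the Viterbi algorithm [3, 15].

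**Algorithm 2.2** Row-wise minimization of the fidelity term.

1. In each row, enumerate the values of the first $L-1$ pixels.
2. For each choice, minimize the fidelity of the row by dynamic programming around the cycle, using the last $L-1$ values as the state.
3. Keep the best result in each row.

The cost is $O(mL(Q+1)^{2L})$ arithmetic operations and evaluations of the logarithm.

## 3 Recovery analysis

We first reduce recovery to likelihood ratio bounds for isolated error patterns. We then treat the optimal blur and fixed kernels in turn. Assumption 2.1 is in force, and $u$ denotes the true image.

### 3.1 Basic estimates

For a finitely supported array $w$, put

$$\Lambda(w)=\sum_i\log\frac{\xi^2+\varepsilon_i^2}{\xi^2+(\varepsilon_i-w_i)^2},\qquad \Pi(w)=\prod_i\beta(w_i/\xi).$$

Thus $\Lambda(H(u'-u))$ is the log-likelihood ratio of $u'$ against $u$.

**Proposition 3.1** (Likelihood ratio bounds). *For every $w$ and $t\ge0$:*

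(a) $\mathbb P(\Lambda(w)\ge-t)\le e^{t/2}\Pi(w)$;

(b) $\mathbb P(\Lambda(w)\ge0)\ge\frac38\exp\big(-\kappa\|w\|_1/\xi-2\sqrt{\|w\|_1/\xi}\big)$;

(c) $\mathbb Ee^{-\Lambda(w)}\le\exp(\|w\|^2/(2\xi^2))$;

(d) *any test between two equally likely images $u,u'$ with $H(u'-u)=w$ errs with probability at least $\max\{\frac12\mathbb P(\Lambda(w)\ge0),\frac14\Pi(w)^2\}$.*

*Proof.* We have $\mathbb Ee^{\Lambda(w)/2}=\Pi(w)$, so (a) is Markov's inequality.

For (b), put $x_i=w_i/\xi$. The $i$-th term of $\Lambda$ has absolute value at most $2\log(1+|x_i|)\le2\sqrt{|x_i|}$. Let $\tilde{\mathbb P}$ have density $e^{\Lambda/2}/\Pi$ with respect to $\mathbb P$. Under $\tilde{\mathbb P}$, the $\varepsilon_i$ are independent and symmetric about $w_i/2$. Hence $\Lambda$ is symmetric, with variance at most $\sigma^2:=4\|w\|_1/\xi$. Chebyshev's inequality gives $\tilde{\mathbb P}(0\le\Lambda\le2\sigma)\ge3/8$. Therefore $\mathbb P(\Lambda\ge0)\ge\frac38e^{-\sigma}\Pi(w)$, and (2.2) gives (b).

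For a unit Cauchy variable $Z$, we have $\mathbb E[(1+(Z-x)^2)/(1+Z^2)]=1+x^2/2$. This gives (c).

In (d), let $P,P'$ be the two densities of $f$. The least error probability is $\frac12\int\min(P,P')$. This integral is at least $\int_{\{P'\ge P\}}P$. By the Cauchy–Schwarz inequality, it is also at least $\frac12(\int\sqrt{PP'})^2$. □

Call $v$ an *isolated part* of $\hat u-u$ if $v$ is the restriction of $\hat u-u$ to a set of pixels, and $Hv$ and $H(\hat u-u-v)$ have disjoint supports.

**Proposition 3.2** (Local optimality property). *If $\hat u$ minimizes $(\mathcal P)$ and $v$ is an isolated part of $\hat u-u$, then $\Lambda(Hv)\ge-B\|v\|_0$.*

*Proof.* The image $\hat u-v$ lies in $\mathcal U$. Since the supports are disjoint, the fidelity of $\hat u$ minus that of $\hat u-v$ equals $-\Lambda(Hv)$. Hence $0\ge F(\hat u)-F(\hat u-v)\ge-\Lambda(Hv)-B\|v\|_0$. □

### 3.2 The optimal blur

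Let $h$ be generated by Algorithm 2.1, with $\eta$ and $T$ fixed. For a finitely supported pattern $v$ on $\mathbb Z$ or $\mathbb Z/n\mathbb Z$, put $s(v)=\|v\|_0$. Call $i$ a *start* of $v$ if $v_i\ne0$ and $v_{i-1}=\dots=v_{i-\ell}=0$. Let $r(v)$ be the number of starts.

The first proposition controls large patterns.

**Proposition 3.3** (Spreading property). *There are $c=c(\eta,Q)>0$ and an event $\mathcal G$ for the kernel, with probability tending to one as $\xi\to0$, such that the following holds for small $\xi$. On $\mathcal G$, every finitely supported pattern $v$ on $\mathbb Z$, or on $\mathbb Z/n\mathbb Z$ with $n>L$, satisfies*

$$\Pi(h*v)^\eta\le\xi^{\,\eta c\,s(v)/2+r(v)}. \tag{3.1}$$

*Proof.* Write $\hat p(\omega)=\sum_jp_je^{\mathrm ij\omega}$, and similarly $\hat g$ and $\hat h$. The mean of $\hat p$ is $(1-\eta)b_L$, where $b_L(\omega)=L^{-1}\sum_{j=0}^{L-1}e^{\mathrm ij\omega}$. Define

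$$\mathcal G=\Big\{\sup_\omega|\hat p(\omega)-(1-\eta)b_L(\omega)|\le3K^{-1/4}\Big\}.$$

At a fixed $\omega$, the deviation exceeds $2K^{-1/4}$ with probability at most $4e^{-\sqrt K/2}$, by Hoeffding's inequality. The deviation is $2L$-Lipschitz in $\omega$. A union bound over $L^2$ equally spaced frequencies shows that the probability of $\mathcal G$ tends to one.

Since $|(1-e^{\mathrm i\omega})b_L(\omega)|\le2/L$, on $\mathcal G$ we have

$$\sup_\omega|(1-e^{\mathrm i\omega})\hat p(\omega)|\le\rho:=6K^{-1/4}+2/L\to0. \tag{3.2}$$

We claim that on $\mathcal G$, for small $\xi$,

$$\inf_\omega|\hat h(\omega)|\ge c_0=c_0(\eta)>0. \tag{3.3}$$

It suffices to exclude sequences $L\to\infty$ and $\omega_L\in[-\pi,\pi]$ with $\eta\hat g(\omega_L)+(1-\eta)b_L(\omega_L)\to0$. We may assume that $L\omega_L\to t\in[-\infty,\infty]$. If $t$ is infinite, then $b_L(\omega_L)\to0$ while $|\hat g|\ge2g_0-1>1/2$, a contradiction. If $t$ is finite, the limit is $\eta+(1-\eta)\int_0^1e^{\mathrm ity}dy$. The integral is real only for $t\in2\pi\mathbb Z$, where it equals $0$ or $1$. So the limit is nonzero, and (3.3) follows.

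Choose $c>0$ such that $5c\le c_0^2\Delta^2$ and

$$\eta\Delta\Big|\sum_{j<\ell}g_jz_j\Big|\ge4c\quad\text{for all nonzero }z\in\{-2Q,\dots,2Q\}^\ell. \tag{3.4}$$

This is possible because the $g_j$ are linearly independent over $\mathbb Q$. Let $w=h*v$, $s=s(v)$ and $r=r(v)$. Let $N$ be the number of indices with $|w_i|\ge c$. We bound $N$ in two ways.

First, $\|w\|_\infty\le1$ and $\|w\|_1\le s$. Parseval's identity and (3.3) give $c_0^2\Delta^2s\le\|w\|^2\le N+cs$. Hence $N\ge4cs$.

Second, put $v'_j=v_j-v_{j-1}$. At a start $i$ we have $v'_i\ne0$, so (3.4) gives $\eta|(g*v')_j|\ge4c$ for $i\le j<i+\ell$. These intervals are disjoint and contain $\ell r$ indices in total. By (3.2), $\|p*v'\|^2\le\rho^2s$, so $|(p*v')_j|>2c$ for at most $\rho^2s/(4c^2)$ indices. At every other index of these intervals, $|w_j-w_{j-1}|\ge2c$, and one of $|w_j|,|w_{j-1}|$ is at least $c$. Hence $N\ge\ell r/2-\rho^2s/(8c^2)$.

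Averaging the two bounds gives $N\ge cs+\ell r/4$ for small $\xi$. By (2.1), $\Pi(w)\le\beta(c/\xi)^N\le\xi^{N/2}$ for small $\xi$. Since $\eta\ell\ge8$, this proves (3.1). □

Next we show that, on average over the kernel, every nonzero pattern is almost as easy to detect as a single wrong pixel. Let $\mathbb E_h$ denote expectation over the kernel.

**Proposition 3.4** (Leading pixel property). *For every nonzero finitely supported pattern $v$ on $\mathbb Z$,*

$$\mathbb E_h\,\Pi(h*v)^{1-\eta}\le\zeta^K,\qquad\zeta:=\beta((1-\eta)x_*)^{1-\eta}+\frac1{T\,(1-\beta(\eta x_*)^{1-\eta})}.$$

*Proof.* Translate $v$ so that its first nonzero entry is $v_0$, and put $w=h*v$. For $0\le k<K$, let

$$W_k=\prod_{j=0}^{T-1}\beta(w_{kT+j}/\xi)^{1-\eta}.$$

Then $\Pi(w)^{1-\eta}\le\prod_kW_k$. Since $v$ vanishes at negative indices, $W_k$ depends only on $t_0,\dots,t_k$. It therefore suffices to prove $\mathbb E_h[W_k\mid t_0,\dots,t_{k-1}]\le\zeta$.

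Fix $t_0,\dots,t_{k-1}$. Let $y_j$ be the contribution of the core and of these earlier taps to $w_{kT+j}/\xi$. If $t_k=t$, then

$$w_{kT+j}/\xi=y_j\quad(0\le j<t),\qquad w_{kT+t}/\xi=y_t+\tau v_0/\xi.$$

By (2.3), $|\tau v_0/\xi|\ge x_*$. If $|y_t|\le\eta x_*$, the factor at $t$ gives $W_k\le\beta((1-\eta)x_*)^{1-\eta}$. If instead $t$ is the $\nu$-th index with $|y_t|>\eta x_*$, the factors before $t$ give $W_k\le\beta(\eta x_*)^{(1-\eta)(\nu-1)}$. Averaging over the $T$ values of $t$ and summing the geometric series proves the claim. □

We can now determine the optimal error exponent.

**Theorem 3.1** (Optimal pixel error). (a) *For every $n$, every $\xi>0$ and every blur matrix $H$,*

$$\mathcal R(H)\ge\tfrac3{16}\exp\big(-\kappa\Delta/\xi-2\sqrt{\Delta/\xi}\big).$$

(b) *For every $\delta\in(0,1)$ there are $\eta$ and $T$ such that, with probability tending to one as $\xi\to0$, Algorithm 2.1 returns a kernel with the following property. For all $n\ge\xi^{-2}$, $u\in\mathcal U$ and $i\in J$,*

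$$\mathbb P\big(\hat u_i\ne u_i\text{ for some minimizer }\hat u\text{ of }(\mathcal P)\big)\le\exp\big(-(1-\delta)\kappa\Delta/\xi\big). \tag{3.5}$$

*Consequently, $\xi\log\inf_H\mathcal R(H)\to-\kappa\Delta$ as $\xi\to0$, uniformly in $n\ge\xi^{-2}$.*

*Proof.* (a) Let $u$ be uniform on $\{0,\Delta\}^J$. Even if all other pixels are revealed, estimating $u_j$ is a test with $w=\Delta He_j$, and $\|w\|_1=\Delta$. Apply Proposition 3.1(b) and (d), and average over $j$.

(b) By (2.2) and continuity, we can choose $\eta$ so that

$$-(1-2\eta)(1-\eta)\,x_*^{-1}\log\beta((1-\eta)x_*)>(1-\delta/2)\kappa.$$

Then choose $T$ so that $\zeta\le\beta((1-\eta)x_*)^{1-2\eta}$. For small $\xi$, this gives

$$\zeta^K\le\exp(-(1-\delta/2)\kappa\Delta/\xi). \tag{3.6}$$

The *gaps* of a pattern are the distances between consecutive points of its support. An *open chain* is a finitely supported pattern on $\mathbb Z$ whose support begins at $0$ and whose gaps are all less than $L$. A *closed chain* is a nonzero pattern on $\mathbb Z/n\mathbb Z$ whose cyclic gaps are all less than $L$.

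Suppose that $\hat u_i\ne u_i$. Cut the row of $\hat u-u$ containing $i$ at every cyclic gap of length at least $L$. The piece containing $i$ is an isolated part. It is either a closed chain, or a translate of an open chain whose blurred version does not overlap itself on the cycle. An open chain $v$ has $s(v)$ translates whose support contains $i$. By Propositions 3.2 and 3.1(a), the probability in (3.5) is at most $S_1+S_2$, where

$$S_1=\sum_{v\text{ open}}s(v)e^{Bs(v)/2}\,\Pi(h*v),\qquad S_2=\sum_{v\text{ closed},\ v_i\ne0}e^{Bs(v)/2}\,\Pi(h*v).$$

A chain in either sum is specified by its successive values and gaps, read from $0$ or from $i$. Each value has $2Q$ choices. Each gap either is at most $\ell$, or has one of at most $L$ larger lengths and creates a start. So, for either type of chain, (2.3) gives

$$\sum_{v:\ s(v)=s}\xi^{r(v)}\le\big(2Q(\ell+L\xi)\big)^s\le C_1^s,\qquad C_1=2Q(\ell+T/x_*).$$

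Put $\chi=C_1e^{B/2}\xi^{\eta c/2}$, which tends to zero with $\xi$. In $S_1$, write $\Pi=\Pi^{\eta}\,\Pi^{1-\eta}$. Apply Proposition 3.3 to the first factor and Proposition 3.4 to the second. We obtain

$$\mathbb E_h[\mathbf 1_{\mathcal G}S_1]\le\zeta^K\sum_{s\ge1}s\chi^s=o(\zeta^K).$$

Thus, with probability tending to one, $\mathcal G$ holds and $S_1\le\zeta^K$. This event does not involve $n$, $u$ or $i$.

A closed chain has $s(v)\ge n/L\ge x_*/(T\xi)$. On $\mathcal G$, the bound $\Pi\le\Pi^\eta$ therefore gives, for small $\xi$,

$$S_2\le\sum_{s\ge x_*/(T\xi)}\chi^s\le e^{-\kappa\Delta/\xi}.$$

Together with (3.6), this proves (3.5). □

The same constant governs the recovery of the whole image.

**Theorem 3.2** (Sharp threshold for exact recovery). *Fix $\theta>0$, put $\xi=\theta\kappa\Delta/\log m$, and let $m\to\infty$.*

(a) *If $\theta<1$, there are kernels supported on $O(\log m)$ consecutive pixels of a row with the following property. Uniformly in $u\in\mathcal U$, with probability tending to one, $u$ is the unique minimizer of $(\mathcal P)$ and is the output of Algorithm 2.2. The algorithm takes $m^{O(1)}$ operations, with exponent depending on $\theta$ and $Q$.*

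(b) *If $\theta>1$, then $\min_{u\in\mathcal U}\mathbb P(\hat u=u)\to0$, uniformly over all blur matrices and all estimators.*

*Proof.* (a) Choose $\delta$ with $1-\delta>\theta$, and sum (3.5) over $i$. The failure probability is at most $m^{1-(1-\delta)/\theta}\to0$. The same kernel works for $\lambda=0$, since $S_1$ and $S_2$ increase with $B$. This covers Algorithm 2.2, whose cost is polynomial because $L=O(\log m)$.

(b) Give $u$ the uniform prior on $\{0,\Delta\}^J$, and let $\pi(\cdot\mid f)$ be the posterior. We show that $\pi(u\mid f)\to0$ in probability, uniformly in $u$ and $H$.

Fix $u$. Flipping pixel $j$ changes $Hu$ by $w^j=\pm\Delta He_j$, so

$$\pi(u\mid f)^{-1}\ge\sum_je^{\Lambda(w^j)}. \tag{3.7}$$

Put $a=\kappa(\theta-1)/2$. Write $w^j=y^j+z^j$, where $y^j$ keeps the entries of absolute value greater than $a\xi$. Then $\Lambda(w^j)=\Lambda(y^j)+\Lambda(z^j)$, and the two terms are independent. Each row and each column of $\Delta H$ has at most $M=\Delta/(a\xi)=O(\log m)$ entries greater than $a\xi$. Hence a greedy choice gives a set $I$ of at least $m/(M^2+1)$ indices for which the $y^j$ have disjoint supports.

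The events $A_j=\{\Lambda(y^j)\ge0\}$, $j\in I$, are independent. By Proposition 3.1(b),

$$\nu:=\sum_{j\in I}\mathbb P(A_j)\ge m^{1-1/\theta-o(1)}.$$

By Chebyshev's inequality, at least $\nu/2$ of them occur with probability at least $1-4/\nu$. The event $D_j=\{\Lambda(z^j)<-a\Delta/\xi\}$ is independent of $A_j$. Since $\|z^j\|^2\le a\xi\Delta$, Proposition 3.1(c) gives $\mathbb P(D_j)\le e^{-a\Delta/(2\xi)}\to0$. By Markov's inequality, at most $\nu/4$ of the events $A_j\cap D_j$ occur with probability tending to one.

With probability tending to one, the sum in (3.7) is therefore at least

$$\frac\nu4\,e^{-a\Delta/\xi}\ge m^{(1-1/\theta)/2-o(1)}\to\infty.$$

Finally, $\mathbb P(\hat u=u\mid f)=\pi(\hat u\mid f)$ under the prior. Hence $\mathbb P(\hat u=u)\le t+\mathbb P(\pi(u\mid f)>t)=t+o(1)$ for every $t>0$. □

### 3.3 Fixed kernels

We now show that blur helps even when it has not been designed for the noise.

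**Definition 3.1** (Identifiability and free distance). *A kernel $h$ is identifiable if $H$ is injective on $\mathcal U$ for every $n$. The free distance of a kernel is*

$$d=\min\{\|h*v\|_0:\ v\text{ is a nonzero finitely supported pattern on }\mathbb Z^2\}.$$

Without identifiability, exact recovery fails even from noiseless data for infinitely many $n$. The $k\times k$ averaging kernel with $k\ge2$ is an example. Every kernel with an entry greater than $1/2$ is identifiable, since $H$ is then invertible.

**Proposition 3.5** (Size of the free distance). (a) *$d$ is at least the number of vertices of the convex hull of $\operatorname{supp}h$.*

(b) *Let $h_a$ be proportional to $e^{-\|a\|^2/(2\sigma^2)}$ on a finite window $W\ni0$, with $\sigma^2$ rational. Then $h$ is identifiable and $d=|W|$.*

*Proof.* (a) Let $v\neq0$ be finitely supported. For a vertex $a$, choose a linear functional that is maximized on $\operatorname{supp}h$ only at $a$, and on $\operatorname{supp}v$ only at one point $b$. Then $a+b$ has a unique representation in $\operatorname{supp}h+\operatorname{supp}v$, so $(h*v)_{a+b}\ne0$. By the same uniqueness, different vertices give different points.

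(b) For any pattern $v$, up to normalization, $(h*v)_i$ is a polynomial with rational coefficients in the transcendental number $z=e^{-1/(2\sigma^2)}$. Its constant term is $v_i$, which proves identifiability.

Now let $v\ne0$ be finitely supported. For $a\in W$, let $b(a)$ maximize $\langle a,\cdot\rangle$ on $\operatorname{supp}v$. Every $a'\ne a$ with $\|a'\|=\|a\|$ satisfies $\langle a,a'\rangle<\|a\|^2$. So the coefficient of $z^{\|a\|^2}$ at $i=a+b(a)$ is $v_{b(a)}\ne0$. The map $a\mapsto a+b(a)$ is injective, because $\langle a-a',b(a)-b(a')\rangle\ge0$. Thus $d\ge|W|$, and a single pixel gives equality. □

For example, the $9\times9$ Gaussian kernel tested in [2] has $d=81$.

We identify finitely supported arrays with Laurent polynomials in $X=(X_1,X_2)$, acting by convolution. We need the following result of Kari and Szabados [7, Corollary 12 of the arXiv version].

*If an integer array on $\mathbb Z^2$ takes finitely many values and is annihilated by a nonzero Laurent polynomial, then it is annihilated by a finite product $\prod_k(X^{a_k}-1)$ with $a_k\in\mathbb Z^2\setminus\{0\}$.*

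**Proposition 3.6** (Locality property). *If $h$ is identifiable, there is an integer $R$ such that every pattern $v$ on $\mathbb Z^2$ with $v_0\ne0$ has $(h*v)_j\ne0$ for some $\|j\|_\infty\le R$.*

*Proof.* Otherwise, a diagonal argument gives a nonzero pattern $v$ with $h*v=0$. Write $h=\sum_k\alpha_kh^{(k)}$, where the $h^{(k)}$ have rational coefficients and the $\alpha_k$ are linearly independent over $\mathbb Q$. Each $h^{(k)}$ annihilates the integer array $v/\Delta$. So does a product $P=\prod_k(X^{a_k}-1)$. We distinguish two cases in the factorial ring $\mathbb Q[X_1^{\pm1},X_2^{\pm1}]$.

Suppose first that $P$ and the $h^{(k)}$ have no common nonunit factor. By Gauss's lemma, they are coprime in $\mathbb Q(X_1)[X_2^{\pm1}]$. Clearing denominators in a Bézout identity, we find a nonzero polynomial in $X_1$ alone that annihilates $v$. The same holds for $X_2$. A two-sided sequence in a fixed finite alphabet that obeys a fixed nontrivial linear recurrence is periodic, with bounded period. Hence $v$ is periodic in both directions.

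Otherwise, there is a common irreducible factor. Since it divides $P$, it has the form $\Phi_N(X^b)$ up to a unit, where $b$ is a primitive vector and $\Phi_N$ is a cyclotomic polynomial. Let $(c_j)$ be the $N$-periodic sequence of coefficients of

$$\prod_{q\mid N,\ q\text{ prime}}(1-t^{N/q})\quad\text{modulo }t^N-1.$$

The subset sums of the numbers $N/q$ are distinct modulo $N$. So the $c_j$ lie in $\{0,\pm1\}$ and are not all zero. The displayed product times $\Phi_N(t)$ vanishes at all $N$-th roots of unity, so $\Phi_N$ annihilates $(c_j)$. Choose $b'\in\mathbb Z^2$ with $\langle b',b\rangle=1$. The periodic pattern $j\mapsto\Delta c_{\langle b',j\rangle}$ is annihilated by $\Phi_N(X^b)$, and hence by $h$.

In both cases, $h$ annihilates a nonzero pattern that is $n$-periodic in both directions for some $n$. Its positive and negative parts are distinct images with the same blur. This contradicts identifiability. □

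For short patterns, Proposition 3.1(a) loses a logarithm. The next estimate has the exact order.

**Proposition 3.7** (Pairwise error property). *Fix $t\ge0$ and an array $w$ with $\|w\|_0=k\ge1$ and $\|w\|_\infty\le1$. Put $A=\log(1/\xi)$. There are $c,C>0$ such that, for small $\xi$,*

$$c\,\xi^kA^{k-1}\le\mathbb P(\Lambda(w)\ge0)\le\mathbb P(\Lambda(w)\ge-t)\le C\xi^kA^{k-1}.$$

*Proof.* Number the support of $w$ as $1,\dots,k$, and put

$$Y_i=A+\frac12\log\frac{\xi^2+\varepsilon_i^2}{\xi^2+(\varepsilon_i-w_i)^2},\qquad\text{so that}\qquad\Lambda(w)=2\Big(\sum_iY_i-kA\Big).$$

Let $E_1,\dots,E_k$ be independent standard exponential variables.

Suppose that $Y_i\ge y$. If $|\varepsilon_i-w_i|\ge|w_i|/2$, then $1+|\varepsilon_i|/\xi\ge|w_i|e^y/2$. Otherwise $|\varepsilon_i-w_i|\le2e^{-y}/\xi$, in a region where the noise density is $O(\xi)$. Both events have probability $O(e^{-y})$. Thus $Y_i$ is stochastically dominated by $E_i+C$. The tail of the gamma distribution gives the upper bound.

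For the lower bound, consider the event $\xi e^y\le|\varepsilon_i|\le2\xi e^y$ when $0\le y\le A$. When $A\le y\le2A$, consider instead $|\varepsilon_i-w_i|\le|w_i|e^{A-y}/2$. Each has probability at least $ce^{-y}$ and implies $Y_i\ge y-C$. Hence $Y_i+C$ stochastically dominates a variable equal to $\min(E_i,2A)$ with probability $c$, and to $-\infty$ otherwise. It follows that

$$\mathbb P(\Lambda(w)\ge0)\ge c^k\,\mathbb P\Big(\sum_i\min(E_i,2A)\ge k(A+C)\Big).$$

Restrict to the region where $|E_i-A|\le A/(2k)$ for $i<k$ and $0\le\sum_iE_i-k(A+C)\le1$. For large $A$, this region lies in $[0,2A]^k$ and has volume $(A/k)^{k-1}$. The joint density on it is at least $\xi^ke^{-kC-1}$. This gives the lower bound. □

**Theorem 3.3** (Exact order for a fixed kernel). *Let $h$ be identifiable with free distance $d$, and put $\epsilon_d=\xi^d\log^{d-1}(1/\xi)$. There are positive constants $c,C,\xi_0,n_0$, depending only on $h,Q,B$, such that for $\xi\le\xi_0$ and $n\ge n_0$,*

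$$c\,\epsilon_d\le\mathcal R(H)\le\max_{u,i}\ \mathbb P\big(\hat u_i\ne u_i\text{ for some minimizer }\hat u\text{ of }(\mathcal P)\big)\le C\epsilon_d.$$

*Moreover, $u$ is the unique minimizer with probability at least $1-Cm\epsilon_d$, while every estimator satisfies $\min_u\mathbb P(\hat u=u)\le e^{-cm\epsilon_d}$.*

*Proof.* Take $R\ge1$ as in Proposition 3.6, large enough that $\operatorname{supp}h\subset[-R,R]^2$. Put $V=(2R+1)^2$. Join two pixels if their $\ell_\infty$ distance is at most $2R$. The connected components of the support of $\hat u-u$ then give isolated parts. Since this graph has bounded degree, there are at most $C^s$ patterns whose support is connected, has size $s$ and contains $i$.

Let $v$ be such a pattern. Proposition 3.6, applied to translates of its periodic extension, gives $\|Hv\|_0\ge s/V$. The nonzero entries of $Hv$ belong to a fixed finite set. By (2.1), $\Pi(Hv)\le\xi^{s/(2V)}$ for small $\xi$. By Propositions 3.2 and 3.1(a), the patterns with $s>s_0:=4dV$ contribute at most

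$$\sum_{s>s_0}\big(Ce^{B/2}\xi^{1/(2V)}\big)^s=O(\xi^d).$$

For $n>2R(s_0+1)$, each remaining pattern and its blur lift to $\mathbb Z^2$ without overlap, so $\|Hv\|_0\ge d$. There are boundedly many such patterns, and Proposition 3.7 bounds their contribution by $C\epsilon_d$. This proves the upper bound. Summing over $i$ gives the statement about uniqueness.

For the lower bounds, let $v$ attain $d$. Let $S$ be a square containing all points within $\ell_\infty$ distance $2R$ of $\operatorname{supp}v$. For large $n$, place at least $cm$ disjoint translates of $S$ in $J$. On each, put the translate of $v^+$ or of $v^-$, independently and with equal probabilities. Put zero elsewhere.

This gives independent tests, one on each square. By Propositions 3.1(d) and 3.7, each has least error probability at least $c\epsilon_d$. An estimator that is correct on a square decides its test correctly. Adding the error probabilities gives $\mathcal R(H)\ge c\epsilon_d$. Since the posterior is a product, all tests are decided correctly with probability at most $(1-c\epsilon_d)^{cm}$. □

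**Remark 3.1.** Without blur, $d=1$. The pixel error is then of order $\xi$, and exact recovery requires $m\xi\to0$. By Proposition 3.5(a), every identifiable kernel with at least two nonzero entries does better by a power of $\xi$. The level $\xi_0$ depends on the smallest nonzero value of $|h*v|$ and may be very small.

## 4 Comparisons with convex fidelity terms

In this section, we show that convexifying the fidelity gives up much of this gain. The parameters $\lambda$ and $\varphi$ need only satisfy Assumption 2.1(a), and may depend on $\xi$, $n$ and the kernel. We begin with the model of [2, 12].

**Theorem 4.1** (Cost of the median filter term). *Let $n\ge3$, $0<\xi,\gamma\le1$ and $8\mu\gamma^2\ge1$. Let $u_0$ be the median filter of $f$ over windows of $2k-1$ distinct pixels. Let $H$ be given by any kernel, and let $h_{\max}$ be the largest entry of $H$. Then every estimator that minimizes (1.2) over $\mathcal U$ has worst-case pixel error at least*

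$$\frac1{50}\Big(\frac{\xi\max(h_{\max},\xi^2)}{24}\Big)^k.$$

*Proof.* Suppose first that $h_{\max}\le\xi^2$. Then $\|\Delta He_j\|^2\le\xi^2$, and (2.1) gives $\Pi(\Delta He_j)^2\ge e^{-1/4}$. As in Theorem 3.1(a), Proposition 3.1(d) gives $\mathcal R(H)\ge e^{-1/4}/4$, which is enough.

Now let $h_{\max}>\xi^2$. Take $\lfloor n/3\rfloor^2\ge m/25$ disjoint $3\times3$ squares. Let $u$ equal $\Delta$ at their centers and zero elsewhere. If $z$ is the median filter of $\varepsilon$, then $u_0\le1+z$.

Suppose that $\hat u=u$ on the square with center $j$, and replace $\hat u$ by $\hat u-\Delta e_j$. The regularization term does not increase. The logarithmic term increases by at most $\Delta/\gamma\le8\mu\Delta$. Since $H\hat u\ge0$, the quadratic term increases by at most $\mu\Delta(2(H^Tu_0)_j+1)$. Minimality therefore requires $2(H^Tz)_j+11\ge0$. Hence $\hat u$ errs on this square whenever $(H^Tz)_j\le-6$.

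Choose $i$ with $H_{ij}=h_{\max}$. The last inequality holds on the intersection of the events

$$\{z_i\le-6/h_{\max}\}\qquad\text{and}\qquad\Big\{\sum_{l\ne i}H_{lj}z_l\le0\Big\}.$$

The first occurs if $k$ specified noise values are at most $-6/h_{\max}$, so it has probability at least $(\xi h_{\max}/24)^k$. The second has probability at least $1/2$ by symmetry. Both are decreasing events of the independent noise values. By Harris's inequality [5], their intersection has probability at least the product. Summing over the squares completes the proof. □

Next, consider a general convex fidelity,

$$\min_{u\in\mathcal U}\ \lambda\sum_i\varphi(\|\nabla_iu\|)+\sum_i\psi\big((Hu-f)_i\big), \tag{4.1}$$

where $\psi:\mathbb R\to\mathbb R$ is even and convex, with its only minimum at $0$. It may depend on $\xi$. This includes the $\ell_1$, $\ell_2$ and Huber terms.

**Theorem 4.2** (Cost of a convex fidelity). *Let $h$ be a kernel with free distance $d$. There are $c,n_0>0$, depending only on $h$ and $Q$, such that for $\xi\le1$ and $n\ge n_0$, every estimator that solves (4.1) has worst-case pixel error at least $c\,\xi^{\lfloor d/2\rfloor+1}$.*

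*Proof.* Use the pattern $v$ and the squares from the lower bound in Theorem 3.3, where now we only need $R\ge1$ and $\operatorname{supp}h\subset[-R,R]^2$. After replacing $v$ by $-v$ if necessary, the regularization term of $v^+$ on $\mathbb Z^2$ is at most that of $v^-$. Let $u$ equal the translate of $v^-$ on every square, and zero elsewhere.

Fix one square and put $w=h*v$. Let $I$ index the $\lfloor d/2\rfloor+1$ largest values of $|w_i|$. These carry more than half of $\|w\|_1$. With probability at least $c\xi^{|I|}$, we have $\varepsilon_i\operatorname{sign}(w_i)\ge3$ on $I$ and $|\varepsilon_i|\le1$ on the rest of $\operatorname{supp}w$.

On this event, suppose that $\hat u=u$ on the square. Then $\hat u+v\in\mathcal U$, and its regularization term is no larger than that of $\hat u$. Let $a>0$ be the right derivative of $\psi$ at $2$. The fidelity changes by

$$\sum_i\big(\psi(\varepsilon_i-w_i)-\psi(\varepsilon_i)\big)\le-a\sum_{i\in I}|w_i|+a\sum_{i\notin I}|w_i|<0.$$

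This contradicts minimality, so $\hat u$ errs on the square. Summing over the squares proves the bound. □

If the support of $h$ does not lie on a line, then $d\ge3$ and $\lfloor d/2\rfloor+1<d$. For every such identifiable kernel, no model of the form (4.1) attains the optimal order. Table 1 collects the results.

Table 1: Worst-case pixel error for small $\xi$ and large $n$. The last column uses a $3\times3$ median filter and $\gamma\le1$.

| Blur | Minimax error, attained by $(\mathcal P)$ | Convex fidelity (4.1) | Convexified model (1.2) |
|---|---|---|---|
| None | $\asymp\xi$ | $\ge c\xi$ | $\ge c\xi$ |
| Fixed identifiable kernel | $\asymp\xi^d\log^{d-1}(1/\xi)$ | $\ge c\xi^{\lfloor d/2\rfloor+1}$ | $\ge c\xi^5$ |
| Best kernel for each $\xi$ | $\exp(-(\kappa+o(1))\Delta/\xi)$ | not determined | $\ge c\xi^{15}$ |

## 5 Conclusions

We have determined the best error exponent and the exact recovery threshold that a blur can provide for quantized images under Cauchy noise. A coded motion kernel raises the tolerable noise level from $o(1/m)$ to $(1-o(1))\kappa\Delta/\log m$, and no blur or estimator improves the constant. For fixed identifiable kernels, the free distance determines the small-noise error up to constant factors. The nonconvex Cauchy fidelity attains these limits with any fixed regularization weight, including zero, while its median filter convexification loses the exponential gain.

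The results concern noise that is small compared with the gray level step, and global minimizers over known gray levels. They do not describe the critical points of the real-valued model in [2]. It remains open whether a fast continuous algorithm reaches the same threshold, and what the threshold is when the gray levels are unknown.

## References

[1] G. F. M. Beenker, T. A. C. M. Claasen, and P. J. van Gerwen, *Design of smearing filters for data transmission systems*, IEEE Trans. Commun., 33 (1985), pp. 955–963.

[2] H. Chen and W. Wang, *A nonconvex and nonsmooth model for deblurring images under Cauchy noise*, Adv. Appl. Math. Mech., 17 (2025), pp. 148–174.

[3] G. D. Forney, Jr., *Maximum-likelihood sequence estimation of digital sequences in the presence of intersymbol interference*, IEEE Trans. Inform. Theory, 18 (1972), pp. 363–378.

[4] J. Häring and A. J. H. Vinck, *Coding and signal space diversity for a class of fading and impulsive noise channels*, IEEE Trans. Inform. Theory, 50 (2004), pp. 887–895.

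[5] T. E. Harris, *A lower bound for the critical probability in a certain percolation process*, Proc. Cambridge Philos. Soc., 56 (1960), pp. 13–20.

[6] T. Hohage and F. Werner, *Convergence rates for inverse problems with impulsive noise*, SIAM J. Numer. Anal., 52 (2014), pp. 1203–1221.

[7] J. Kari and M. Szabados, *An algebraic geometric approach to Nivat's conjecture*, Inform. Comput., 271 (2020), p. 104481; arXiv:1605.05929.

[8] A. Mahmood, M. Chitre, and M. A. Armand, *Detecting OFDM signals in alpha-stable noise*, IEEE Trans. Commun., 62 (2014), pp. 3571–3583.

[9] J.-J. Mei, Y. Dong, T.-Z. Huang, and W. Yin, *Cauchy noise removal by nonconvex ADMM with convergence guarantees*, J. Sci. Comput., 74 (2018), pp. 743–766.

[10] F. Nielsen and K. Okamura, *On f-divergences between Cauchy distributions*, IEEE Trans. Inform. Theory, 69 (2023), pp. 3150–3171; arXiv:2101.12459.

[11] R. Raskar, A. Agrawal, and J. Tumblin, *Coded exposure photography: motion deblurring using fluttered shutter*, ACM Trans. Graph., 25 (2006), pp. 795–804.

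[12] F. Sciacchitano, Y. Dong, and T. Zeng, *Variational approach for restoring blurred images with Cauchy noise*, SIAM J. Imaging Sci., 8 (2015), pp. 1894–1922.

[13] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, *Lower bounds to error probability for coding on discrete memoryless channels. I*, Inform. Control, 10 (1967), pp. 65–103.

[14] S. Verdú, *On channel capacity per unit cost*, IEEE Trans. Inform. Theory, 36 (1990), pp. 1019–1030.

[15] A. J. Viterbi, *Error bounds for convolutional codes and an asymptotically optimum decoding algorithm*, IEEE Trans. Inform. Theory, 13 (1967), pp. 260–269.
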